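# Monotone distributions over the Boolean cube can be learned from below with $2^n/e^{\Theta(n^{1/3}\log^{2/3}n)}$ samples, and no fewer

Claude

*Autonomous unpublished manuscript*

**Abstract.** An algorithm learns a distribution $\rho$ **from below** if it outputs a nonnegative function that is at most $\rho$ at every point and has total mass at least $1-\epsilon$. We determine how many samples this takes when $\rho$ is a monotone distribution over $\{0,1\}^n$. For every constant $\epsilon\in(0,1)$ the answer is
$$2^n\exp\Big(-(1+o(1))\big(\tfrac38\ln^2\tfrac1{1-\epsilon}\cdot n\ln^2 n\big)^{1/3}\Big).$$
This improves the bound $2^n/2^{\Theta_\epsilon(n^{1/5})}$ of Rubinfeld and Vasilyan, which was proved for the weaker task of learning in total variation distance. The same formula governs learning from above, learning without leaving the support, and learning in reverse KL divergence. For the last task we show that maximum likelihood attains it.

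These results follow from a structural lemma for arbitrary finite posets. It shows that all four tasks are controlled by the number of points needed to generate most of an up-set. We also show that approximating a monotone distribution can require slack on $\Omega(n)$ levels of the cube, which answers a question of Rubinfeld and Vasilyan.

## 1 Introduction

### 1.1 Learning monotone distributions from below

An estimate that is close to $\rho$ in total variation distance makes no promise about any particular point. It may give positive probability to impossible outcomes, and it may misjudge the probability of a rare event by any factor. One would often prefer an estimate whose errors all go in a known direction. A function $f\le\rho$, for instance, certifies a lower bound on the probability of every event at once.

A function $f$ on a poset is **monotone** if $y\preceq x$ implies $f(y)\le f(x)$. Rubinfeld and Vasilyan [RV20] showed that a monotone distribution over $\{0,1\}^n$ can be learned in total variation distance from $2^n/2^{\Theta_\epsilon(n^{1/5})}$ samples. We know of no published improvement, and this is still the bound quoted in [CCRSW25].

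The guarantee in [RV20] is two-sided, but its tools are one-sided. Its structural lemma approximates $\rho$ by a function $f\le\rho$, following the one-sided DNF approximators of Blais, Håstad, Servedio and Tan [BHST14]. Its support size estimator counts only points that lie above a sample, and these are certain to be in the support. This suggests a question: *how many samples are needed if the learner itself may err on only one side?*

**Definition 1.** Let $0<\theta<1$. The four **one-sided tasks** with parameter $\theta$ ask for the following outputs.

1. **From below:** a function $f$ with $0\le f\le\rho$ and $\sum_x f(x)\ge\theta$.
2. **From above:** a function $g\ge\rho$ with $\sum_x g(x)\le1/\theta$.
3. **Inside the support:** a distribution $q$ with $\operatorname{supp}q\subseteq\operatorname{supp}\rho$ and $d_{\rm TV}(q,\rho)\le1-\theta$.
4. **In reverse KL:** a distribution $q$ with $\mathrm{KL}(q\|\rho)=\sum_xq(x)\ln\frac{q(x)}{\rho(x)}\le\ln\frac1\theta$.

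The **sample complexity** of a task is the least $m\ge1$ such that some algorithm, given $m$ independent samples, succeeds with probability at least $2/3$ for every monotone distribution $\rho$.

Requirements of this kind appear elsewhere. Hengartner and Stark [HS95] construct confidence envelopes for shape-restricted densities on the line. Natarajan [Nat87] studies concept learning without false positives, and Hanneke et al. [HKKT18] study generative models that must avoid invalid outputs. To our knowledge, the question above has not been considered on the cube or on general posets.

**Theorem 1.** *Let $\epsilon=\epsilon(n)$ satisfy $\frac{\ln n}{\sqrt n}\le\epsilon\le1-\frac1n$. Put $\theta=1-\epsilon$ and $a=\ln(1/\theta)$. Over $\{0,1\}^n$, each of the four one-sided tasks has sample complexity*
$$2^n\exp\Big(-(1+o(1))\big(\tfrac38\,a^2\,n\ln^2(n/a)\big)^{1/3}\Big).\tag{1}$$
*The upper bound is attained in time $2^n\mathrm{poly}(n)$.*

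Task 3 implies learning in total variation distance. So Theorem 1 improves both the sample bound of [RV20] and its running time of $2^{n+O_\epsilon(n^{1/5}\log n)}$. Our lower bound uses one-sidedness in an essential way, and we do not claim that (1) is optimal for two-sided learning.

### 1.2 Further results

#### 1.2.1 Arbitrary posets

Let $P$ be a poset with $N\ge2$ elements. For $S\subseteq P$, let $S^\uparrow$ be the set of points $x$ with $y\preceq x$ for some $y\in S$. We say that these points are **covered** by $S$. An **up-set** is a set $A$ with $A^\uparrow=A$.

**Definition 2.** The **generating number** $G_P(\theta)$ is the least $G$ such that every up-set $A$ has a subset $S$ with $|S|\le G$ and $|S^\uparrow|\ge\theta|A|$.

A chain has generating number $1$, and an antichain has generating number $\lceil\theta N\rceil$. On the cube, $G_P(\theta)$ is the worst-case size of a monotone DNF that implies a given monotone function and accepts a $\theta$ fraction of its satisfying assignments. It is thus a relative-error version of the quantity that [BHST14] bound by $2^{n-\Omega_\epsilon(\sqrt n)}$.

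**Theorem 2.** *Let $0<\eta<\min(\theta,1-\theta)$. Over any finite poset $P$, the sample complexity $m$ of each one-sided task satisfies*
$$\frac{\eta^4}{3600}\,G_P(\theta-\eta)\;\le\;m\;\le\;O\Big(\frac{\ln^2(N/\eta)}{\eta^5}\Big)\,G_P(\theta+\eta).$$
*The lower bound holds even if $\rho$ is promised to be uniform on an up-set.*

#### 1.2.2 Maximum likelihood

The **maximum likelihood estimator** (MLE) is the monotone distribution that gives the sample the largest probability. It has no parameters to tune, and it matches Theorem 2 up to one more factor of $\ln(N/\eta)/\eta$.

**Theorem 3.** *There is an absolute constant $C$ such that, in the setting of Theorem 2, the MLE solves task 4 whenever*
$$m\ge C\eta^{-6}\ln^3(N/\eta)\,G_P(\theta+\eta).$$
*In particular, over the cube it attains (1).*

The MLE never leaves the support of $\rho$, so the lower bound for task 3 applies to it. Together with Pinsker's inequality, this shows that the MLE over the cube takes $2^n/e^{\Theta_\epsilon(n^{1/3}\ln^{2/3}n)}$ samples to reach a constant total variation error $\epsilon$.

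#### 1.2.3 Counting slack

Following [RV20], the **slack** of a monotone function $f$ at $x$ is $f(x)-\max_{y\prec x}f(y)$, where an empty maximum is zero. Rubinfeld and Vasilyan left open whether every monotone distribution is close in $L_1$ to a monotone function with slack on only a constant number of levels. We show that this fails. We also determine how many *points* of nonzero slack an approximation from below requires.

**Theorem 4.** *(i) In the setting of Theorem 1, let $\sigma$ be the least number such that every monotone distribution $\rho$ admits a monotone $f$ with $0\le f\le\rho$, with $\sum_x f(x)\ge\theta$, and with at most $\sigma$ points of nonzero slack. Then $\sigma$ is given by (1).*

*(ii) For all large $n$ there is a monotone distribution $\rho$ over $\{0,1\}^n$ such that every monotone $f$ with $\|f-\rho\|_1\le10^{-5}$ has nonzero slack on at least $n/21$ levels.*

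### 1.3 Technical overview

#### 1.3.1 Structural results

In view of Theorem 4(ii), we do not try to simplify $\rho$. We look for a single averaging rule that works for all monotone distributions at once.

Call a nonnegative matrix $K$ indexed by $P\times P$ a **$\theta$-kernel** if:

- $K(x,y)=0$ unless $y\preceq x$;
- every row sum $\sum_yK(x,y)$ is at most $1$;
- every column sum $\sum_xK(x,y)$ equals $\theta$.

For every monotone distribution $\rho$, these conditions give
$$K\rho\le\rho\le\theta^{-1}K^{\mathsf T}\rho.\tag{2}$$
The left side has mass $\theta$, and the right side has mass at most $1/\theta$. The matrix $\theta I$ is a $\theta$-kernel, but to estimate the two sides of (2) from few samples we need one with small entries.

**Lemma 1 (Main Structural Lemma).** *Let $0<\theta<\theta+\eta\le1$. Let $K$ be the $\theta$-kernel that minimizes $\sum_{x,y}K(x,y)^2$, and let $w(z)$ be the largest entry in row $z$ or column $z$ of $K$. Then*
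$$\sum_{z\in P}w(z)\le\frac{64\ln(4N/\eta)}{\eta^3}\,G_P(\theta+\eta).$$

The generating sets in Definition 2 depend on the up-set, whereas $K$ depends only on $P$ and $\theta$. Duality connects the two. The multipliers of the column constraints turn out to form a monotone function, and we apply Definition 2 to its level sets. The program is a form of quadratically regularized optimal transport (see [BSR18]). Using convex duality to find a near-optimal linear estimator is in the spirit of [Don94].

The second ingredient is the generating number of the cube.

**Lemma 2.** *If $\frac{\ln n}{2\sqrt n}\le a\le2\ln n$, then $G_{\{0,1\}^n}(e^{-a})$ is given by (1).*

As in [BHST14], the upper bound picks terms at random and the lower bound uses a threshold function. Informally, the cube root arises as follows. A threshold set of density $e^{-k}$ shrinks by a factor of about $e^{-\sqrt{8k/n}}$ for each level removed. We can therefore give up $L\approx a\sqrt{n/(8k)}$ levels, and one point covers about $(n/L)^L$ points $L$ levels above it. The worst density minimizes $k+L\ln(n/L)$.

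#### 1.3.2 Algorithmic ideas

The algorithm applies $K$ and $K^{\mathsf T}$ to the empirical distribution and adds a safety margin proportional to $w$. For the lower bound, we delete from a hard up-set a few random points together with everything beneath them. The learner cannot detect the change, so it must avoid almost every point that could have been deleted.

## 2 Preliminaries

We write $\|x\|$ for the Hamming weight of $x\in\{0,1\}^n$. **Level** $h$ is the set of points of weight $h$. In a poset, $x^\downarrow=\{y:y\preceq x\}$ and $y^\uparrow=\{x:y\preceq x\}$. We abbreviate $\sum_xf(x)$ to $\sum f$ and $\max(z,0)$ to $z_+$. The empirical distribution of the sample is $\hat p$. The uniform distribution on a nonempty up-set $A$ is denoted $\mathcal U_A$, and it is monotone.

**Fact 1.** *Let $\bar Z$ be the average of $m$ i.i.d. random variables in $[0,b]$ with mean $\mu$. For $0<\gamma\le1$ and $\Lambda>0$,*
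$$\Pr\Big[|\bar Z-\mu|>\gamma\mu+\frac{b\Lambda}{\gamma m}\Big]\le2e^{-\Lambda}.$$

Indeed, each variance is at most $b\mu$. Bernstein's inequality [BLM13, Theorem 2.10] bounds the deviation by $\sqrt{2b\mu\Lambda/m}+b\Lambda/(3m)$ with the stated probability. The square root is at most $\gamma\mu+b\Lambda/(2\gamma m)$.

The next fact is standard in isotonic regression [RWD88]. We include its proof.

**Fact 2.** *The MLE $\hat\rho$ is unique, and every monotone distribution $q$ satisfies*
$$\mathrm{KL}(\hat\rho\|q)\le\sum\hat p\ln(\hat\rho/q).$$

*Proof.* Let $\hat\rho$ denote the Euclidean projection of $\hat p$ onto the cone of monotone real functions. If $\psi$ is monotone, then $\hat\rho+t\psi$ lies in the cone for $t>0$, so $\sum\hat p\psi\le\sum\hat\rho\psi$. If $\psi$ is any function that is constant on each set $\{\hat\rho=c\}$, then $\hat\rho\pm t\psi$ lies in the cone for small $t$, so $\sum\hat p\psi=\sum\hat\rho\psi$.

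Hence on each set $\{\hat\rho=c\}$ the average of $\hat p$ is $c$. It follows that $\hat\rho$ is a distribution, that it is positive on the sample, and that $\sum\hat p\ln\hat\rho=\sum\hat\rho\ln\hat\rho$. Taking $\psi=\ln(q+\kappa)$ and letting $\kappa\downarrow0$ gives $\sum\hat p\ln q\le\sum\hat\rho\ln q$. This proves the inequality, which in turn shows that $\hat\rho$ is the unique maximizer of the likelihood. ∎

## 3 Learning from below and from above

This section proves the upper bound of Theorem 2, using the algorithm in Figure 1.

> **Figure 1. Algorithm for one-sided learning** (given $m$ samples from a monotone distribution over $P$).
>
> 1. Set $\theta'=\theta+\eta/2$, $\gamma=\eta/4$, $\Lambda=\ln(12N)$ and $\tau=\Lambda/(\gamma m)$.
> 2. Compute the $\theta'$-kernel $K$ with the least sum of squared entries, and the function $w$ of Lemma 1.
> 3. Output
> $$f=\frac{(K\hat p-\tau w)_+}{1+\gamma},\qquad g=\frac{K^{\mathsf T}\hat p+\tau w}{(1-\gamma)\theta'},\qquad q=\frac{f}{\sum f}.$$

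*Proof of the upper bound in Theorem 2.* Take $m\ge\Lambda\gamma^{-2}\sum w$, so that $\tau\sum w\le\gamma$. By Lemma 1 with parameters $\theta'$ and $\eta/2$, this requires only $O(\eta^{-5}\ln^2(N/\eta))\,G_P(\theta+\eta)$ samples.

The bounds on the masses hold for every sample. Since $\sum K\hat p=\theta'$ and $\sum K^{\mathsf T}\hat p\le1$,
$$\sum f\ge\frac{\theta'-\gamma}{1+\gamma}\ge\theta'-2\gamma=\theta,\qquad\frac1{\sum g}\ge\frac{(1-\gamma)\theta'}{1+\gamma}\ge\theta'-2\gamma=\theta.$$

For each $z$, both $(K\hat p)(z)$ and $(K^{\mathsf T}\hat p)(z)$ are averages of $m$ i.i.d. variables in $[0,w(z)]$. Apply Fact 1 to these $2N$ averages. With probability at least $1-4Ne^{-\Lambda}=2/3$, at every point we have
$$K\hat p\le(1+\gamma)K\rho+\tau w\qquad\text{and}\qquad K^{\mathsf T}\hat p\ge(1-\gamma)K^{\mathsf T}\rho-\tau w.$$
By (2), applied with $\theta'$, this gives $f\le\rho\le g$. So tasks 1 and 2 are solved.

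On the same event $\theta\le\sum f\le1$, and so $f\le q\le\rho/\theta$. The second inequality gives $\operatorname{supp}q\subseteq\operatorname{supp}\rho$ and $\mathrm{KL}(q\|\rho)\le\ln(1/\theta)$. The first gives $d_{\rm TV}(q,\rho)=1-\sum\min(q,\rho)\le1-\theta$. So tasks 3 and 4 are solved as well. ∎

### 3.1 Main lemma

We first show that a small generating number forces many points of every up-set to lie deep inside it.

**Claim 1.** *Let $G=G_P(\theta_1)$, where $0<\theta_1\le1$. Let $A$ be an up-set, $d>0$ and $0<\gamma<1$. Then at least $(\theta_1-\gamma)|A|-Gd/\gamma$ points $x$ satisfy $|x^\downarrow\cap A|\ge d$.*

*Proof.* Let
$$B=\{x\in A:|x^\downarrow\cap A|<d\},\qquad R=\{y\in A:|y^\uparrow\cap B|>d/\gamma\}.$$
There are at most $d|A|$ pairs $y\preceq x$ with $y\in A$ and $x\in B$, so $|R|\le\gamma|A|$. The quantity $|y^\uparrow\cap B|$ cannot increase as $y$ moves up, so $A\setminus R$ is an up-set.

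Choose $S\subseteq A\setminus R$ with $|S|\le G$ and $|S^\uparrow|\ge\theta_1|A\setminus R|\ge(\theta_1-\gamma)|A|$. Since $S$ avoids $R$, it covers at most $Gd/\gamma$ points of $B$. All other points of $S^\uparrow$ lie in $A\setminus B$. ∎

*Proof of Lemma 1.* The set of $\theta$-kernels is a nonempty polytope, so $\frac12\sum K(x,y)^2$ has a unique minimizer on it. The constraints are linear, so the Karush–Kuhn–Tucker conditions hold. They give multipliers $u(y)\in\mathbb R$ for the columns and $v(x)\ge0$ for the rows such that
$$K(x,y)=(u(y)-v(x))_+\quad\text{for all }y\preceq x,\tag{3}$$
and $v(x)=0$ unless row $x$ sums to $1$.

*The function $u$ is positive and monotone.* The constraint on column $y$ reads
$$\sum_{x\succeq y}(u(y)-v(x))_+=\theta.$$
Some term is positive, so $u(y)>0$. Suppose that $y\preceq y'$ and $u(y)>u(y')$. Every term of the sum for $y'$ is then at most the corresponding term for $y$, and its positive terms are strictly smaller. This is impossible, because both sums equal $\theta$.

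By (3), $K(x,y)\le u(y)\le u(x)$ whenever $y\preceq x$. Thus $w\le u$, and it suffices to bound $U=\sum u$.

*An upper bound on $\sum v$.* By (3) and complementary slackness,
$$0\le\sum_{x,y}K(x,y)^2=\sum_{x,y}K(x,y)\big(u(y)-v(x)\big)=\theta U-\sum v.\tag{4}$$

*A lower bound on $\sum v$.* Put $\theta_1=\theta+\eta$, $G=G_P(\theta_1)$ and $\gamma=\eta/4$. For $t>0$, the set $A_t=\{u>t\}$ is an up-set. If $|x^\downarrow\cap A_t|\ge1/(\gamma t)$, then $v(x)>(1-\gamma)t$, since otherwise (3) would make the sum of row $x$ exceed $1$. Claim 1 therefore gives
$$\big|\{v>(1-\gamma)t\}\big|\ge(\theta_1-\gamma)|A_t|-\frac G{\gamma^2t}.$$
We integrate this over $t\in[\gamma U/N,U]$. The integral of the left side is at most $\sum v/(1-\gamma)$. The integral of $|A_t|$ is at least $(1-\gamma)U$, because $\int_0^U|A_t|\,dt=U$ and $|A_t|\le N$. Hence
$$\sum v\ge(1-\gamma)^2(\theta_1-\gamma)U-\frac G{\gamma^2}\ln\frac N\gamma\ge(\theta+\gamma)U-\frac G{\gamma^2}\ln\frac N\gamma.$$
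Comparing with (4) yields $U\le G\gamma^{-3}\ln(N/\gamma)$, as required. ∎

## 4 The generating number of the Boolean cube

Here we prove Lemma 2, and then deduce Theorem 1 from Theorem 2. Put
$$\ell=\ln(n/a),\qquad s=\big(\tfrac38a^2n\ell^2\big)^{1/3},\qquad L^*=s/\ell.$$
In the range of Lemma 2 we have $\ell=\Theta(\ln n)$ and $(L^*)^3=3a^2n/(8\ell)\to\infty$. Consequently
$$\ln n=o(s),\qquad s\le n^{1/3+o(1)},\qquad\ln(n/L^*)=\big(\tfrac23+o(1)\big)\ell.\tag{5}$$
We also use the identity
$$\frac{an}{4t}=\frac{L^*}{\sqrt{3z}}\qquad\text{for }t=\sqrt{zsn/2}.\tag{6}$$
Fix a small constant $\xi>0$. It suffices to show that $\ln\big(2^n/G_{\{0,1\}^n}(e^{-a})\big)$ lies between $(1-2\xi-o(1))s$ and $(1+\xi+o(1))s$.

### 4.1 Generating an arbitrary up-set

Let $A$ be an up-set of size $2^ne^{-k}$. If $k\ge s$, take $S=A$. Otherwise set
$$z=\frac ks+\xi,\qquad t=\sqrt{zsn/2},\qquad L=\Big\lfloor(1-\xi)\frac{an}{4t}\Big\rfloor.$$
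Since $\xi\le z\le1+\xi$, all the estimates below are uniform in $A$. By (5) and (6), we have $L=\Theta(L^*)$, $L=o(t)$ and $t=o(n)$.

Call a level $h$ **central** if $|h-n/2|\le t$. By Hoeffding's inequality, the other levels contain at most $2\cdot2^ne^{-2t^2/n}=2e^{-\xi s}|A|$ points in total. For central $h$ and large $n$,
$$\frac{\binom n{h+L}}{\binom nh}\ge\Big(\frac{n/2-t-L}{n/2+t+L}\Big)^L=e^{-(4+o(1))tL/n}\ge e^{-(1-\xi/2)a}.$$

Consider a point $x$ of weight $h+L$ with $h$ central. The number of points of weight $h$ below $x$ is $\binom{h+L}L$, which is at least $D:=(n/(3L))^L$. Let $\varphi(x)$ be the fraction of these points that lie in $A$. By double counting, the average of $\varphi$ on level $h+L$ equals the density of $A$ on level $h$. Summing over central $h$ gives
$$\sum_x\varphi(x)\ge e^{-(1-\xi/2)a}\big(1-2e^{-\xi s}\big)|A|.$$

Let $S$ consist of $\lceil n|A|/D\rceil$ independent uniform points of $A$. It covers $x$ with probability at least $1-e^{-n\varphi(x)}\ge(1-e^{-n})\varphi(x)$. By (5), both $e^{-n}$ and $e^{-\xi s}$ are $o(\min(a,1))$. So $\mathbb E|S^\uparrow|\ge e^{-a}|A|$ for large $n$, and some choice of $S$ achieves this.

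Its size is at most $1+n2^ne^{-(k+\ln D)}$. By (5) and (6),
$$\frac{k+\ln D}s=z-\xi+(1-\xi+o(1))\frac2{3\sqrt{3z}}\ge1-2\xi-o(1).$$
The last step uses the AM–GM inequality in the form $z+\frac1{3\sqrt{3z}}+\frac1{3\sqrt{3z}}\ge1$. Since $\ln n=o(s)$, this proves the upper bound of Lemma 2.

### 4.2 An up-set that is hard to generate

Take $t=\sqrt{sn/6}$, so that $an/(4t)=L^*$ by (6). Let
$$h=\lceil n/2+t\rceil,\qquad A=\{x:\|x\|\ge h\},\qquad L=\lceil(1+\xi)L^*\rceil.$$
Stirling's formula gives
$$|A|\ge\binom nh\ge2^n\,n^{-O(1)}e^{-(2+o(1))t^2/n}=2^ne^{-(1/3+o(1))s}.$$

For $j\ge h$ we have $\binom n{j+1}/\binom nj\le\frac{n/2-t}{n/2+t}\le e^{-4t/n}$. So at most $e^{-(1+\xi)a}|A|$ points have weight $h+L$ or more. If $S\subseteq A$ covers $e^{-a}|A|$ points, it must therefore cover at least
$$\big(e^{-a}-e^{-(1+\xi)a}\big)|A|\ge n^{-O(1)}|A|$$
points of weight less than $h+L$. A single point of $A$ covers at most
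$$\sum_{j\le L}\binom nj\le(en/L)^L=e^{(2/3+o(1))(1+\xi)s}$$
of these. Hence $|S|\ge2^ne^{-(1+\xi+o(1))s}$, which completes the proof of Lemma 2. ∎

### 4.3 Proof of Theorem 1

Apply Theorem 2 with $\eta=n^{-2}$. Since $\theta\ge1/n$, we have $\ln\frac1{\theta\pm\eta}=a+O(1/n)=(1+o(1))a$. So Lemma 2 applies to both $\theta+\eta$ and $\theta-\eta$, and gives (1) in each case. The factors $\mathrm{poly}(n)$ are absorbed because $\ln n=o(s)$.

It remains to bound the running time. We may round $\theta$ up to a multiple of $n^{-2}$ without affecting (1). The optimal kernel is unique, so it is invariant under permutations of the coordinates. For $y\preceq x$, the entry $K(x,y)$ thus depends only on $\|x\|$ and $\|y\|$. These $O(n^2)$ values solve a convex quadratic program of bit size $\mathrm{poly}(n)$, which can be solved exactly in polynomial time [KTK79].

To apply $K$ and $K^{\mathsf T}$ to $\hat p$, we need, for each $x$ and $h$, the number of samples of weight $h$ below $x$ and the number above $x$. The usual coordinate-by-coordinate summation over subsets and supersets computes all of these with $O(n^22^n)$ additions. ∎

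## 5 Maximum likelihood

We now prove Theorem 3. The argument is a bracketing bound on the likelihood ratio, as in [WS95]. The brackets are supplied by our learner from above.

*Proof of Theorem 3.* Put $\theta_1=\theta+\eta/2$, and consider the algorithm of Figure 1 with parameters $\theta_1$ and $\eta/2$. It uses $m_0=O(\eta^{-5}\ln^2(N/\eta))\,G_P(\theta+\eta)$ samples. It is deterministic, so it has at most $N^{m_0}$ possible outputs $g$. Each has mass at most $1/\theta_1$, and every monotone distribution lies below at least one of them. Therefore, for every $m$,
$$\Sigma_m:=\sum_{y_1,\dots,y_m\in P}\ \max_q\prod_{i=1}^mq(y_i)\le\sum_g\Big(\sum_yg(y)\Big)^m\le N^{m_0}\theta_1^{-m},\tag{7}$$
where $q$ ranges over monotone distributions.

Let $Y_1,\dots,Y_m$ be the samples. The likelihood ratio $\prod_i\hat\rho(Y_i)/\rho(Y_i)$ has expectation at most $\Sigma_m$. By Fact 2 and Markov's inequality, with probability at least $2/3$,
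$$\mathrm{KL}(\hat\rho\|\rho)\le\frac1m\sum_i\ln\frac{\hat\rho(Y_i)}{\rho(Y_i)}\le\ln\frac1{\theta_1}+\frac{m_0\ln N+\ln3}m.$$
Since $\ln(\theta_1/\theta)\ge\eta/3$, this is at most $\ln(1/\theta)$ once $m\ge3(m_0\ln N+\ln3)/\eta$. The statement about the cube follows as in Section 4.3. ∎

The first inequality of the last display holds almost surely, and its right side is finite. This confirms that $\operatorname{supp}\hat\rho\subseteq\operatorname{supp}\rho$.

**Remark.** The quantity $\ln\Sigma_m$ is the minimax regret for predicting an arbitrary sequence of length $m$ under logarithmic loss, against the best monotone distribution [Sht87]. If $m<G_P(\theta)$, there is an up-set $A$ in which any $m$ points cover fewer than $\theta|A|$ points. Taking $q$ uniform on the covered set gives $\Sigma_m>\theta^{-m}$. Together with (7), this shows that on the cube the regret per symbol falls to $a$ at the sequence length (1).

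## 6 Counting slack

### 6.1 Points with slack

*Proof of Theorem 4(i).* Suppose that $f$ is monotone, $0\le f\le\mathcal U_A$ and $\sum f\ge\theta$. Its support is an up-set inside $A$ with at least $\theta|A|$ points. The minimal points of the support cover it and have nonzero slack. Hence $\sigma\ge G_P(\theta)$.

For the converse, let $\gamma=\eta/2$, and let $t_j=(1-\gamma)^j$ for $0\le j\le J=\lceil\gamma^{-1}\ln(N/\gamma)\rceil$. Choose $S_j\subseteq\{\rho\ge t_j\}$ of size at most $G_P(\theta+\eta)$ that covers a $\theta+\eta$ fraction of this up-set. Put
$$f=\max_j\,t_j\mathbf 1_{S_j^\uparrow}.$$
Then $f$ is monotone, $f\le\rho$, and $f$ has nonzero slack only on $\bigcup_jS_j$.

For each $t\in[\gamma/N,1]$, some $t_j$ lies in $((1-\gamma)t,t]$. Therefore
$$|\{f\ge(1-\gamma)t\}|\ge(\theta+\eta)\,|\{\rho\ge t\}|.$$
Integrating over these $t$ gives $\sum f\ge(1-\gamma)^2(\theta+\eta)\ge\theta$. Thus $\sigma\le(J+1)G_P(\theta+\eta)$. Now take $\eta=n^{-2}$ and apply Lemma 2. ∎

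### 6.2 Levels with slack

Let $H$ be the set of integers in $[0.7n,0.8n]$, and let $b_h=\binom nh$. For large $n$ we have $b_{h-1}/b_h\ge2$ for all $h\ge0.7n$, and $b_{h-1}/b_h\le4$ for $h\in H$. For a subset $F$ of level $h-1$, let $\nabla F$ be the set of points of level $h$ that it covers.

**Claim 2.** *For each $h\in H$ there is a subset $R_h$ of level $h$ such that $|\nabla F\,\triangle\,R_h|\ge b_h/4000$ for every subset $F$ of level $h-1$.*

*Proof.* Choose $R_h$ uniformly at random. Call a point of level $h-1$ **poor** if fewer than a third of its $n-h+1\ge n/5$ upper neighbors lie outside $R_h$. Each point is poor with probability $e^{-\Omega(n)}$. So with probability $1-o(1)$, at most $b_{h-1}/4000$ points are poor.

In that case, every $F$ with $|F|\ge b_{h-1}/1000$ sends at least $b_{h-1}(n-h+1)/4000=hb_h/4000$ edges up to points outside $R_h$. A point of level $h$ receives at most $h$ edges, so $|\nabla F\setminus R_h|\ge b_h/4000$.

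The number of smaller sets $F$ is at most $(1000e)^{b_{h-1}/1000}\le e^{0.032b_h}$. For each of them, $|\nabla F\,\triangle\,R_h|$ is binomial with parameters $b_h$ and $1/2$. It is less than $b_h/4$ with probability at most $e^{-b_h/8}$. A union bound completes the proof. ∎

*Proof of Theorem 4(ii).* Define $\rho_0$ to be $(1+\mathbf 1_{R_h})/b_h$ on each level $h\in H$. Let it be $0$ on lower levels and $2/b_{\max H}$ on higher levels. It is monotone because $2/b_{h-1}\le1/b_h$. Its mass $Z$ is at most $2|H|+2\le3|H|$. Let $\rho=\rho_0/Z$.

Suppose that a monotone $f$ has no slack on a level $h\in H$. Then the part of $\{Zf>1.5/b_h\}$ on level $h$ equals $\nabla F$, where $F$ is the part of the same set on level $h-1$. At each point of $\nabla F\,\triangle\,R_h$ we have $|Zf-\rho_0|\ge1/(2b_h)$. By Claim 2, level $h$ contributes at least $1/(8000Z)$ to $\|f-\rho\|_1$.

If this happened on half of the levels in $H$, the distance would be at least $1/48000>10^{-5}$. So $f$ has slack on more than $|H|/2\ge n/21$ levels. ∎

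## 7 A lower bound on one-sided learning

It remains to show that each task needs at least $\eta^4G/3600$ samples, where $G=G_P(\theta-\eta)$.

*Proof of the lower bound in Theorem 2.* Suppose that an algorithm succeeds with $m$ samples, where $1\le m\le\eta^4G/3600$. Set $\beta=4/(\eta G)$ and $r=\lceil8/\eta\rceil\le9/\eta$. Then
$$mr\beta\le\eta^2/100.\tag{8}$$

By the minimality of $G$, there is an up-set $A$ in which every set of at most $G-1$ points covers fewer than $(\theta-\eta)|A|$ points. In particular, $|A|\ge G\ge3600/\eta^4$. Let
$$B=\{x\in A:|x^\downarrow\cap A|\le\beta|A|\}.$$
A sample of $G-1$ points from $\mathcal U_A$ covers each point of $A\setminus B$ with probability at least $1-e^{-2/\eta}\ge1-\eta/2$. So $(1-\eta/2)|A\setminus B|<(\theta-\eta)|A|$, which gives
$$|A\setminus B|<(\theta-\eta/2)|A|.\tag{9}$$

**Tasks 1, 3 and 4.** Run the algorithm on $\mathcal U_A$, and let $T$ be the support of its output. In each of these tasks, success implies $T\subseteq A$ and $|T|\ge\theta|A|$. For task 4 this follows from $\mathrm{KL}(q\|\mathcal U_A)\ge\ln(|A|/|T|)$. By (9), success therefore implies $|T\cap B|\ge\eta|A|/2$.

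Independently, choose $x_1,\dots,x_r$ uniformly from $B$. With probability at least $\frac23(1-e^{-2})>0.57$, the set $T$ contains some $x_i$.

Let $A'=A\setminus\bigcup_ix_i^\downarrow$. This is an up-set with $|A\setminus A'|\le r\beta|A|<|A|$. Given the $x_i$, we can couple $m$ samples from $\mathcal U_{A'}$ with the samples from $\mathcal U_A$ so that they differ with probability at most $mr\beta\le0.01$. On input $\mathcal U_{A'}$, the algorithm thus puts mass on a point outside $A'$ with probability more than $1/2$, averaged over the $x_i$. Fixing the $x_i$ gives an input on which it fails with probability more than $1/3$, a contradiction.

**Task 2.** The set $A\setminus B$ is an up-set. Repeatedly add to it a maximal point among the remaining points of $A$. By (9), this produces an up-set $C$ with $A\setminus B\subseteq C\subseteq A$ and
$$|C|=\lfloor(\theta-\eta/2)|A|\rfloor\ge\eta|A|/4.$$

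Run the algorithm on $\mathcal U_C$, and let $T=\{x:g(x)\ge\frac1{(1+\eta/4)|C|}\}$. Success implies $C\subseteq T$ and
$$|T|\le(1+\eta/4)|C|/\theta\le(1+\eta/4)(1-\eta/2)|A|\le(1-\eta/4)|A|.$$
In that case at least $\eta|A|/4$ points of $A\setminus C$ lie outside $T$. Independently, choose $y_1,\dots,y_r$ uniformly from $A\setminus C$. With probability at least $\frac23(1-e^{-2})>0.57$, some $y_i$ lies outside $T$.

Let $C'=C\cup\bigcup_iy_i^\uparrow$. Since $A\setminus C\subseteq B$, there are at most $\beta|A|\cdot|A\setminus C|$ pairs $y\preceq x$ inside $A\setminus C$. Hence
$$\mathbb E|C'\setminus C|\le r\beta|A|\le4r\beta|C|/\eta.$$
By (8), this has two consequences. First, $m$ samples from $\mathcal U_{C'}$ can be coupled with those from $\mathcal U_C$ so that they differ with probability at most $4mr\beta/\eta\le0.04$, averaged over the $y_i$. Second, by Markov's inequality, $|C'|>(1+\eta/4)|C|$ with probability at most $16r\beta/\eta^2\le0.16$.

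So with probability at least $0.57-0.04-0.16>1/3$, the output on input $\mathcal U_{C'}$ satisfies $g(y_i)<1/|C'|=\mathcal U_{C'}(y_i)$ for some $i$. Fixing the $y_i$ again gives a contradiction. ∎
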